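# Noise-robust quantum computational spectroscopy without a phase oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Venkatesh and Cotler proved that one sensor qubit attached to a quantum memory can estimate linear properties of an $N$-frequency field to precision $\epsilon$ in time $\widetilde O(\sqrt N/\epsilon+\gamma/\epsilon^2)$, where $\gamma$ is the sensor's depolarization rate. Their theorem also covers polynomial observables, queries posed after the experiment, and faulty gates between sensor and memory. We give a short, self-contained proof of the whole statement. The original argument approximates a phase oracle and follows the noise through that approximation. We instead bound the mean-squared error of the final measurement directly, by differentiating a product state once. We also prove the matching lower bound, and show on the same instance that noisy protocols without memory remain at the standard quantum limit.

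## I. Introduction

A qubit exposed to an oscillating field acts as a spectrometer, and its precision is usually set by decoherence [1]. For a single static parameter, Markovian noise along the signal axis makes precision $\epsilon$ cost time of order $1/\epsilon^2$, even with ancillas and error correction [2, 3].

Fields with many frequencies leave more room for quantum processing. Liu *et al.* [4] showed that a noiseless sensor attached to a quantum computer learns every amplitude of an $N$-frequency field in time $\widetilde O(\sqrt N/\epsilon)$. They use Jordan's gradient algorithm [5], and they give a simpler SWAP-only protocol for equally spaced frequencies. Kannan, Venkatesh and Cotler [6] reached the same scaling with *quantum computational spectroscopy* (QCS). Their main theorem allows any separated frequencies, answers linear and nonlinear queries from one reusable dataset, and tolerates noise on both the sensor and its interface.

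The proof in Ref. [6] synthesizes a phase oracle. It expands each sensing step in diamond norm, linearizes the response by sampling harmonics of a truncated arcsine series, and describes the noise as a compound Poisson process. Finite memory is then handled by Fock-space truncation estimates, or by phase unwrapping, sine inversion and a Poincaré inequality.

We show that these steps can all be dropped. The theorem needs only the second moment of the memory's momentum. Once the noise is fixed, the state at each memory position is a product over sensing intervals, and the product rule gives that moment from two single-qubit identities. This proves Theorems 9 and 11 of Ref. [6], in the general form stated in its Appendix F as "Reusable quantum computational spectroscopy." We include the matching lower bound, its Theorem 10, and the separation from noisy conventional sensing. The paper's results on pulse-sequence and matched protocols, and its noiseless conventional lower bounds, are separate theorems that we do not treat.

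## II. Formulation of the sensing problem

Fix known frequencies $0<\omega_1<\dots<\omega_N$, separated from each other and from zero by at least $\Delta$. Let $f(t)\in\mathbb R^{2N}$ list the functions $\cos\omega_jt$ and $\sin\omega_jt$, so that $\|f(t)\|=\sqrt N$. The field is $B(t)=A\cdot f(t)$ for an unknown $A$ with $\|A\|\le1$. Vector norms are Euclidean. For an order-$L$ tensor $K$, let $\|K\|_\infty$ be the supremum of $|K[x_1,\dots,x_L]|$ over unit vectors.

**Definition 1** (Algorithmic quantum sensing [6]). Given order-$L$ tensors $K_1,\dots,K_M$ with $\|K_j\|_\infty\le\kappa$, the AQS problem is to output estimates $\widehat o_j$ such that, for every $\|A\|\le 1$,
$$
\Pr\Big[\max_j\big|\widehat o_j-K_j[A^{\otimes L}]\big|\le\epsilon\Big]\ge1-\delta .
$$
A protocol is *reusable* if its data acquisition does not depend on the tensors. We write $z=\kappa/\epsilon$.

We use the physical model of Ref. [6]. During a sensing interval the sensor obeys
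$$
\dot\rho=-i\big[\tfrac12B(t)Z+H_c(t),\rho\big]+\frac\gamma4\sum_{Q\in\{X,Y,Z\}}(Q\rho Q-\rho), \tag{II.1}
$$
where $H_c$ is a chosen control. The field cannot be restarted. The interrogation time $T_{\rm int}$ is the total length of the sensing intervals.

Gates are instantaneous. Operations within the memory and single-qubit gates are exact. A gate between the sensor and a memory qubit puts a $Z$ fault on each of the two qubits with probability $p<1/2$, independently from gate to gate. Both $\gamma$ and $p$ are known, and we set $\alpha=1-2p$.

A *conventional* protocol has no quantum memory. Each shot prepares, evolves and measures the sensor, and may depend on all earlier outcomes.

## III. Spectroscopy by echo readout

### A. Algorithm components

Write $R_Q(\theta)=e^{-i\theta Q/2}$. The first component is the bridge gadget of Ref. [6], which we solve exactly. It turns a sensing interval $I$ into a rotation $R_Z(\Phi)$ of a memory qubit, called the *probe*. Without noise, $\Phi=\int_IB$. An interface fault can reverse the sign of $\Phi$, and depolarization can add $\pi$ to it. All noise is thus contained in one classical random angle (Lemma 1).

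The second component is a *meter*, a memory register with position $x\in\mathbb R^{2N}$. We prepare the probe in $|+\rangle$, rotate it by $R_Y(\theta(x))$, apply $R_Z(\Phi)$, and undo the first rotation. The two controlled rotations push the meter in opposite directions, so its momentum changes by
$$
\tfrac12\nabla\theta\,(Y_{\rm after}-Y_{\rm before}).
$$
Each value of $Y$ is random, but the difference vanishes unless $Y$ flips, which has probability $\sin^2(\Phi/2)$. The mean difference is $\cos\theta\sin\Phi$. Choosing $\theta(x)=\arcsin(w\cdot x)$ cancels the cosine, and the mean push becomes $\frac12w\sin\Phi$ regardless of $x$ (Lemma 2).

### B. Complete procedure and origin of robustness

We divide a sensing time $T$ into short intervals and apply one echo per interval to the same meter. The weights $w$ are those of least-squares regression, divided by about $\sqrt N$ so that $\|w\|\le1$. The momentum then gains a signal of order $TA/\sqrt N$.

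About $\gamma T$ flips occur, and each adds variance $O(1/N)$ on average in any fixed direction. The meter starts with variance $\widetilde O(1)$. The rescaled momentum therefore estimates $A$ with mean-squared error $\widetilde O(N/T^2+\gamma/T)$ in every direction. Appendices A and B make this argument precise and yield the following.

**Theorem 1** (Reusable QCS [6]). *Let $L\ge1$, $0<\epsilon<\kappa$, $0<\delta<1/4$, $\gamma\ge0$ and $0\le p<1/2$. Set*
$$
\zeta=\max\big\{z,\ (2N)^{(L-1)/(2L)}z^{1/L}\big\}.
$$
*A reusable protocol with one sensor and $\widetilde O_L(N)$ memory qubits solves AQS in time*
$$
T_{\rm int}=O_L\!\left(\left[\frac{\zeta}{\alpha}\sqrt{N\log\frac{2Nz}{\alpha}}+\frac{\gamma\zeta^2}{\alpha^2}\right]\log\frac M\delta\right). \tag{III.1}
$$
*For constant $p$, this is*
$$
\widetilde O_L\Big(\max\big\{\sqrt N z,\ \gamma z^2,\ N^{1-\frac1{2L}}z^{1/L},\ \gamma N^{1-\frac1L}z^{2/L}\big\}\Big).
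$$

The last expression is the bound of Ref. [6]. The constant in Eq. (III.1) does not depend on the frequencies.

The ingredients of the circuit have earlier sources. The controlled rotations, regression weights and multilinear estimator come from Ref. [6], which also uses an arcsine angle in its qubit-memory variants. Clipping a linear form appears in Ref. [4], and momentum readout goes back to Ref. [5]. Comparing a spin component before and after sensing to cancel projection noise is the principle of measurement-based spin squeezing [7, 8]. Our contribution is the direct moment calculation, which removes the need to approximate an oracle.

### C. Optimality

**Theorem 2** (Lower bounds). *Let $N\ge2$, $\omega_j=j\Delta$, $z\ge3\cdot2^L$ and $\delta\le1/20$. There is a list of $N$ tensors for which any protocol solving AQS, even one that knows the list, has worst-case expected interrogation time*

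*(a) $\Omega_L(\sqrt N z)$, with arbitrary quantum memory;*

*(b) $\Omega_L\big(Nz^2\,\gamma\Delta/(\gamma+\Delta)\big)$, if the protocol is conventional.*

Take linear observables, constant $\gamma,\Delta>0$, constant $p$, and $z\lesssim\sqrt N$. The optimal time is then $\widetilde\Theta(\sqrt Nz)$ with memory and $\Omega(Nz^2)$ without it.

Our proof of (a) is that of Ref. [6]. That paper proves the bound in (b) by a separate argument for the coordinate observables. We obtain it from the same list as (a).

## IV. Outlook

Reusable QCS rests on a second-moment bound in which sensor noise enters through the probability of a spin flip. The rotation angles we use are nonlinear in the meter position, so they require arithmetic in the memory. It would be useful to know which simpler couplings satisfy a similar bound. The matched nonlinear readout of Ref. [6] uses more of the oracle's structure than we establish, and it remains to be seen whether higher derivatives of the same product state can replace that structure.

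## Appendices

Appendix A proves three lemmas. Appendix B assembles the protocol and proves Theorem 1, first with a continuous meter and then with qubits. Appendix C proves Theorem 2. For a random scalar or vector $V$, we write $\|V\|_{\rm rms}=(\mathbb E\|V\|^2)^{1/2}$.

## Appendix A: Algorithmic toolbox

### 1. A sensing interval as a random rotation

**Lemma 1.** *Let $I$ have length $\tau$, and let $\phi=\int_IB(t)\,dt$. By sensing during $I$, one can apply $R_Z(\Phi)$ to a probe qubit, where $\Phi$ is a classical random variable that does not depend on the memory state and satisfies*
$$
|\sin\Phi|=|\sin\phi|,\qquad 
\mathbb E\sin\Phi=\alpha e^{-\gamma\tau}\sin\phi,\qquad 
\mathbb E\cos\Phi=e^{-\gamma\tau}\cos\phi. \tag{A.1}
$$
*The angles from different intervals are independent.*

*Proof.* The dissipator in Eq. (II.1) equals $\gamma(\operatorname{tr}(\rho)\mathbb 1/2-\rho)$, which commutes with unitary evolution. With $H_c=0$, the sensor therefore undergoes $R_Z(\phi)$ followed, with probability $1-e^{-\gamma\tau}$, by a uniformly random Pauli operator. Write the error as $X^CZ^F$ with bits $C,F$. Then $\mathbb E(-1)^F=e^{-\gamma\tau}$.

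Prepare the sensor and one further memory qubit, the *bridge*, in $|0\rangle$. Apply a CNOT from the probe to the bridge, move the bridge's content to the sensor, sense, move it back, and repeat the CNOT. Each move consists of a Hadamard on the source, a SWAP, and a Hadamard on the destination. A $Z$ fault on the moved data thus becomes an $X$ fault, while a $Z$ fault on the other qubit acts trivially on $|0\rangle$.

Let the bits $E,E'$ record faults on the data during the two moves. For $q\in\{0,1\}$, the probe and bridge evolve as
$$
|q\rangle|0\rangle\longmapsto(-1)^{F(q+E)}\,e^{-i(-1)^{q+E}\phi/2}\,|q\rangle\,|E\oplus E'\oplus C\rangle .
$$
The final bridge state does not depend on $q$, so we may discard it. Up to a global phase, the probe has undergone $R_Z(\Phi)$ with $\Phi=(-1)^E\phi+\pi F$. Since $E$ and $F$ are independent and $\mathbb E(-1)^E=\alpha$, Eq. (A.1) follows. ∎

### 2. Echo readout

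The meter starts in a product of cosine windows, a standard choice in phase estimation [9].

> **Algorithm 1: Echo readout**
>
> **Input:** Vectors $w_1,\dots,w_J\in\mathbb R^{2N}$ of norm at most $1$, a width $s>0$, and one use of each rotation $R_Z(\Phi_1),\dots,R_Z(\Phi_J)$.
>
> 1. Prepare the meter in $\psi(x)=\prod_\mu s^{-1/2}\cos(\pi x_\mu/2s)$, supported on $[-s,s]^{2N}$.
> 2. For $k=1,\dots,J$, let $\theta_k(x)=\arcsin\big(\operatorname{clip}(w_k\cdot x,[-\frac12,\frac12])\big)$. Prepare a probe in $|+\rangle$, apply $R_Y(\theta_k(x))$, then $R_Z(\Phi_k)$, then $R_Y(-\theta_k(x))$, and discard the probe.
> 3. Measure all momenta of the meter and return the outcome $P\in\mathbb R^{2N}$.

**Lemma 2.** *Fix the angles $\Phi_k$ and a unit vector $u$. Let $m=\frac12\sum_k(u\cdot w_k)\sin\Phi_k$. Then*
$$
\|u\cdot P-m\|_{\rm rms}\le\frac{\pi}{2s}
+\Big[\sum_k(u\cdot w_k)^2(1-\cos\Phi_k)\Big]^{1/2}
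+e^{-1/(16s^2)}\sum_k|\sin\Phi_k| . \tag{A.2}
$$

*Proof.* Consider first one probe, in the state $|e\rangle=R_Y(-\theta)R_Z(\Phi)R_Y(\theta)|+\rangle$. Differentiating,
$$
-i\partial_\theta|e\rangle=\tfrac12R_Y(-\theta)\,[Y,R_Z(\Phi)]\,R_Y(\theta)|+\rangle .
$$
The inner product of $|e\rangle$ with this vector is half the change in $\langle Y\rangle$ caused by $R_Z(\Phi)$. The Bloch vector before that rotation is $(\cos\theta,0,-\sin\theta)$. Also $[Y,R_Z(\Phi)]=2\sin(\Phi/2)X$. Hence
$$
\langle e|{-i}\partial_\theta|e\rangle=\tfrac12\cos\theta\sin\Phi,\qquad
\|\partial_\theta e\|^2=\tfrac12(1-\cos\Phi). \tag{A.3}
$$

Let $e_k(x)$ be this state for $\theta=\theta_k(x)$ and $\Phi=\Phi_k$. Put $m_k=\frac12(u\cdot w_k)\sin\Phi_k$, and let $\chi_k(x)$ be the indicator of $|w_k\cdot x|<\frac12$. Almost everywhere, the derivative along $u$ is $\partial_u\theta_k=\chi_k\,(u\cdot w_k)/\cos\theta_k$. Since $\cos^2\theta_k\ge3/4$, Eq. (A.3) gives
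$$
-i\partial_ue_k=\chi_km_k\,e_k+r_k,\qquad r_k\perp e_k,\qquad 
\|r_k\|^2\le(u\cdot w_k)^2(1-\cos\Phi_k).
$$

Keeping the probes does not change the law of $P$. The final state is then $\Psi(x)=\psi(x)\,\mathbf e(x)$, where $\mathbf e=e_1\otimes\dots\otimes e_J$. It is Lipschitz and compactly supported, so by Plancherel's theorem the left side of Eq. (A.2) is the $L^2$ norm of
$$
(-i\partial_u-m)\Psi=-i(\partial_u\psi)\,\mathbf e+\psi\sum_k\mathbf e^{(k)}-\psi\sum_k(1-\chi_k)m_k\,\mathbf e .
$$
Here $\mathbf e^{(k)}$ is $\mathbf e$ with its $k$th factor replaced by $r_k$. The three terms give the three terms of Eq. (A.2):

- The functions $\partial_\mu\psi$ are orthogonal and have norm $\pi/2s$, so $\|\partial_u\psi\|=\pi/2s$.
- At each $x$ the vectors $\mathbf e^{(k)}$ are orthogonal, so the squared norm of their sum is $\sum_k\|r_k\|^2$.
- Under the density $\psi^2$, the coordinates $x_\mu$ are independent, centered and bounded by $s$. Hoeffding's inequality gives $\|(1-\chi_k)\psi\|^2\le2e^{-1/(8s^2)}$. Now use $|m_k|\le\frac12|\sin\Phi_k|$ and sum over $k$. ∎

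### 3. Conditioning of the sampled spectrum

We use the standard Gram-matrix estimate, as in Ref. [6].

**Lemma 3.** *Divide any time span of length $W\ge4\pi(1+\ln2N)/\Delta$ into $J\ge W\omega_N$ equal cells. Center an interval $I_k$ of length $\tau\le W/J$ in each cell, and let $f_k$ be the average of $f$ over $I_k$. Then*
$$
G:=\frac1J\sum_kf_kf_k^T\succeq\frac15\mathbb 1 .
$$

*Proof.* Let $t_k$ be the cell centers and let $u$ be a unit vector. Averaging over $I_k$ multiplies frequency $\omega_j$ by $\operatorname{sinc}(\omega_j\tau/2)\ge0.9$. Thus $u\cdot f_k=\sum_\nu c_\nu e^{i\nu t_k}$, where $\nu$ ranges over the $2N$ numbers $\pm\omega_j$ and $\sum_\nu|c_\nu|^2\ge0.9^2/2>2/5$.

For $\nu\ne\nu'$ we have $|\nu-\nu'|W/J\le2$, and summing a geometric series gives
$$
\Big|\frac1J\sum_ke^{i(\nu-\nu')t_k}\Big|\le\frac1{J\,|\sin((\nu-\nu')W/2J)|}\le\frac{\pi}{W|\nu-\nu'|}.
$$
The signed frequencies are $\Delta$-separated, so the sum over $\nu'\ne\nu$ is at most $2\pi(1+\ln2N)/(W\Delta)\le\frac12$. By diagonal dominance, $u^TGu\ge\frac12\sum_\nu|c_\nu|^2\ge\frac15$. ∎

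## Appendix B: Reusable spectroscopy

### 1. One acquisition

> **Algorithm 2: Spectrum estimation**
>
> **Input:** An interrogation time $T\ge1$ and any starting time.
>
> 1. Set $W=\max\{T,\,4\pi(1+\ln2N)/\Delta\}$, $J=\lceil W(\omega_N+\gamma+NT)\rceil$ and $\tau=T/J$. Take $I_k$, $f_k$ and $G$ from Lemma 3.
> 2. Run Algorithm 1 with $w_k=G^{-1}f_k/(5\sqrt N)$ and $s^{-2}=16\ln(2NT)$. Supply the $k$th rotation by applying Lemma 1 on $I_k$.
> 3. Return $U=P/\lambda$, where $\lambda=\alpha e^{-\gamma\tau}T/(10\sqrt N)$.

Lemma 3 and $\|f_k\|\le\sqrt N$ give $\|w_k\|\le1$, as Algorithm 1 requires. The interrogation time is $J\tau=T$.

**Proposition 1.** *There is an absolute constant $C_0$ such that, for every $\|A\|\le1$ and every unit vector $u$,*
$$
\mathbb E\big(u\cdot(U-A)\big)^2\le\frac{C_0}{\alpha^2}\left(\frac{N\ln(2NT)}{T^2}+\frac\gamma T\right). \tag{B.1}
$$

*Proof.* The choice of $J$ gives $\gamma\tau\le1$ and $\tau\le1/(NT)$. The phases $\phi_k=\tau f_k\cdot A$ satisfy $|\phi_k|\le\tau\sqrt N$. By the definition of $G$,
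$$
\sum_kw_k\phi_k=\frac{TA}{5\sqrt N},\qquad
\sum_k(u\cdot w_k)^2=\frac{J\,u^TG^{-1}u}{25N}\le\frac JN. \tag{B.2}
$$
Let $m$ be as in Lemma 2. It is now random, through the angles $\Phi_k$. We split $u\cdot P-\lambda\,u\cdot A$ into three parts.

First, Eq. (A.1) gives $\mathbb E(1-\cos\Phi_k)\le\gamma\tau+N\tau^2$ and $\sum_k|\sin\Phi_k|\le T\sqrt N$. Apply Lemma 2 conditionally on the angles, and then take the root mean square over them:
$$
\|u\cdot P-m\|_{\rm rms}\le2\pi\sqrt{\ln(2NT)}+\sqrt{\gamma T/N+1}+1 .
$$
Second, the angles are independent, so
$$
\operatorname{Var}m\le\sum_k(u\cdot w_k)^2\phi_k^2\le T\tau\le1 .
$$
Third, $\mathbb Em=\frac12\alpha e^{-\gamma\tau}\sum_k(u\cdot w_k)\sin\phi_k$. By Eq. (B.2), replacing $\sin\phi_k$ with $\phi_k$ turns this into $\lambda\,u\cdot A$. Therefore
$$
|\mathbb Em-\lambda\,u\cdot A|\le\sum_k|\phi_k|^3\le T\tau^2N^{3/2}\le1 .
$$
Adding the three errors and dividing by $\lambda\ge\alpha T/(30\sqrt N)$ proves the claim. ∎

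### 2. Proof of Theorem 1

**Estimation.** Set $\sigma=1/(L2^{L+1}\zeta)$ and
$$
T=C_1\left(\frac{\sqrt{N\ln(2N/\alpha\sigma)}}{\alpha\sigma}+\frac{\gamma}{\alpha^2\sigma^2}\right).
$$
Both terms in Eq. (B.1) decrease for $T\ge1$, so their sum is at most $\sigma^2$ when $C_1$ is a large absolute constant. Summing over coordinates also gives $\|U\|_{\rm rms}\le1+\sqrt{2N}\sigma$.

A *batch* consists of $L$ successive runs of Algorithm 2. Its outputs $U_1,\dots,U_L$ are independent. For any $K$ with $\|K\|_\infty\le\kappa$,
$$
K[U_1,\dots,U_L]-K[A^{\otimes L}]=\sum_{i=1}^LK[U_1,\dots,U_{i-1},\,U_i-A,\,A,\dots,A].
$$
Given $U_1,\dots,U_{i-1}$, the $i$th term is a linear functional of $U_i-A$ with norm at most $\kappa\prod_{l<i}\|U_l\|$. The root-mean-square error is therefore at most
$$
L\kappa\sigma(1+\sqrt{2N}\sigma)^{L-1}
\le L2^{L-1}\kappa\max\big\{\sigma,\,(2N)^{(L-1)/2}\sigma^L\big\}\le\frac\epsilon4 .
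$$
By Markov's inequality, a batch misses $K[A^{\otimes L}]$ by more than $\epsilon$ with probability at most $1/16$. Passing to qubits below adds at most $1/100$, so the total is less than $1/10$.

Record $R=\lceil4\ln(M/\delta)\rceil$ batches. When the tensors are supplied, let $\widehat o_j$ be the median of the $R$ estimates for $K_j$. Hoeffding's inequality and a union bound give failure probability at most $Me^{-0.32R}\le\delta$. The interrogation time is $RLT$, which is Eq. (III.1).

**Finite memory.** We use the fact that position modulo $a$ commutes with momentum modulo $2\pi/a$ [10]. Set $a=1/(T\sqrt L)$, and replace each outcome $P_\mu$ by its residue in $[-\pi/a,\pi/a)$. Since $\mathbb E\|U\|^2\le8N$, this changes a run with probability at most
$$
\frac{a^2\lambda^2\,\mathbb E\|U\|^2}{\pi^2}\le\frac1{100L}.
$$

The residues can be sampled exactly with finite registers. Write $x_\mu=y_\mu+an_\mu$, with $y_\mu\in[0,a)$ and $n_\mu\in\mathbb Z$. Every gate is diagonal in $x$. The residue of $P_\mu$ is obtained by measuring translation by $a$, which acts only on $n_\mu$. We may therefore measure $y$ at the start, that is, sample it classically, without changing the output law.

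Given $y$, each coordinate is supported on $D=\lceil2s/a\rceil+1=O(T\sqrt L)$ consecutive values of $n_\mu$. On these levels, the measurement of $\xi=aP_\mu \bmod 2\pi$ has POVM elements $|\xi\rangle\langle\xi|\,d\xi/2\pi$, where $|\xi\rangle=\sum_ne^{in\xi}|n\rangle$. To implement it, draw $\xi_0$ uniformly from $[0,2\pi/D)$ and measure in the orthonormal basis $D^{-1/2}|\xi_0+2\pi l/D\rangle$, $l=0,\dots,D-1$. This randomly offset Fourier measurement is standard; see, for example, Ref. [11].

The probe and bridge are reused in every interval. The memory thus holds $2N\lceil\log_2D\rceil+2$ qubits. ∎

## Appendix C: Lower bounds

### 1. Hard signals

We use the signals of Ref. [6]. The Fejér kernel $\mathcal F(\vartheta)=\sum_{|k|<N}(1-|k|/N)e^{ik\vartheta}$ is nonnegative. Its average is $1$ over a period, and also over any $N$ equally spaced points of the circle. For $j=1,\dots,N$, define
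$$
g_j(t)=\frac{\mathcal F(t\Delta-2\pi j/N)-1}{c},\qquad 
c^2=4\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)^2\ge\frac N2 .
$$
Then $g_j=u_j\cdot f$ for a unit vector $u_j$ supported on the first $N-1$ frequencies. Since $|\mathcal F-1|\le\mathcal F+1$, every interval $I$ of length $\tau$ satisfies
$$
\frac1N\sum_j\int_I|g_j|\le\frac{2\tau}c,\qquad
\max_j\int_I|g_j|\le\frac{2(\tau+2\pi/\Delta)}c. \tag{C.1}
$$

Let $v$ be the cosine coordinate vector at $\omega_N$, and put $\beta=3\cdot2^{L-1}/z\le\frac12$. Take
$$
K_j=\kappa\operatorname{Sym}(v^{\otimes(L-1)}\otimes u_j),\qquad A_0=\tfrac12v,\qquad A_j=\tfrac12v+\beta u_j .
$$
These tensors and signals obey the norm constraints. The $j$th observable equals $0$ at $A_0$ and $3\epsilon$ at $A_j$. Thresholding $\widehat o_j$ therefore distinguishes these two signals with error at most $\delta$ under each. Their fields differ by $\beta g_j$.

Below, $\mathbb E_0$ and $\Pr_0$ refer to the signal $A_0$. If the number of intervals is unbounded, we bound the total variation distance for each finite prefix of the record and pass to the limit.

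### 2. Arbitrary quantum memory

*Proof of Theorem 2(a).* Consider hybrids that use $A_0$ for the first $r$ sensing intervals and $A_j$ afterwards. Hybrids $r-1$ and $r$ differ only during the interval $I_r$, which is distributed as under $A_0$. By Duhamel's formula and contractivity, their outputs differ in total variation by at most $\frac\beta2\mathbb E_0\int_{I_r}|g_j|$. Sum over $r$, average over $j$, and apply Eq. (C.1):
$$
1-2\delta\le\frac\beta c\,\mathbb E_0T_{\rm int}.
$$
Since $c/\beta=\Omega_L(\sqrt Nz)$, this proves (a). ∎

### 3. Noisy conventional sensing

*Proof of Theorem 2(b).* Assume $\gamma>0$. The *affinity* of two probability densities is $\int\sqrt{p_0p_1}$. Given the record before shot $r$, let $1-h_{r,j}$ be the affinity of that shot's outcome laws under $A_0$ and $A_j$.

A shot of length $\tau_r$ is noiseless with probability $e^{-\gamma\tau_r}$ and otherwise ends maximally mixed. The two noiseless propagators differ in norm by at most $\frac\beta2\int_{I_r}|g_j|$. Affinity is jointly concave, and it is at least the overlap of purifications of the measured states. Hence
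$$
h_{r,j}\le\frac{\beta^2}{8}e^{-\gamma\tau_r}\Big(\int_{I_r}|g_j|\Big)^2 .
$$
Multiplying the two bounds in Eq. (C.1) gives
$$
\frac1N\sum_jh_{r,j}\le\frac{\beta^2}{2c^2}\Big(\frac1\gamma+\frac{2\pi}\Delta\Big)\tau_r. \tag{C.2}
$$

We finish with a standard stopping argument for Hellinger distances [12]. Modify the $j$th test so that it halts and declares $A_j$ just before any shot that would raise $\sum_rh_{r,j}$ above $1/8$. If this sum is at most $\eta$ on every record, then the two record laws have affinity at least $1-\eta$. This follows by induction on the number of shots, because $(1-h)(1-\eta+h)\ge1-\eta$ for $0\le h\le\eta$.

The stopped records thus differ in total variation by at most $\sqrt{1-(7/8)^2}<1/2$. Comparing the probabilities of declaring $A_j$ under the two signals,
$$
1-\delta\le\delta+\Pr\nolimits_0\Big[\sum_rh_{r,j}>\tfrac18\Big]+\tfrac12 .
$$
So $\mathbb E_0\sum_rh_{r,j}\ge1/20$ for every $j$. Averaging over $j$ and using Eq. (C.2) yields
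$$
\mathbb E_0T_{\rm int}\ge\frac{c^2}{10\beta^2}\Big(\frac1\gamma+\frac{2\pi}\Delta\Big)^{-1}
=\Omega_L\Big(Nz^2\frac{\gamma\Delta}{\gamma+\Delta}\Big). \qquad ∎
$$
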